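# How many clusters does a Dirichlet process mixture find in a homogeneous population of networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet process mixtures of centered Erdős–Rényi kernels are used to cluster samples of networks. They are known to be consistent when the number of networks $n$ diverges and the number of nodes $N$ is fixed. We ask what the posterior reports when $N$ also grows and there is nothing to cluster. For data from one stochastic block model, under the default prior and an explicit condition met by all sufficiently sparse models, the answer changes twice. Every network forms its own cluster until $n$ reaches $\beta N^2/(6\log N)$, for an explicit $\beta$. Past this sharp threshold there is exactly one cluster. Beyond $n\asymp N^2$, unless all edges are equally noisy, the sample breaks into order $n/N^2$ nontrivial clusters. Growth at least this fast continues up to a sample size exponential in $N^2$. We find the exponent exactly, and show that it is also the point at which density estimation starts to work. The linear lower bound extends to arbitrary network distributions under an entropy condition.

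## 1 Introduction

Samples of networks on a common set of nodes, such as the brain scans of a cohort, are often analyzed with mixture models, whose clusters are then read as subpopulations. Durante et al. (2017) mix latent space kernels. Young et al. (2022) and Mantziou et al. (2024) mix kernels in which a representative network is observed with false positives and false negatives. Barile et al. (2024) use a Dirichlet process (DP) to mix the centered Erdős–Rényi (CER) kernels of Lunagómez et al. (2021), and prove consistency at every distribution on graphs with $N$ nodes.

The last model owes its closed forms to two choices. One scale parameter governs all $M=\binom N2$ pairs of nodes in a cluster. The same parameter also governs the prior distance between the mode of the cluster and a central graph. We study the effect of these choices on the simplest clustering task, which is to recognize that all networks come from one population. Since the brain data of Barile et al. have $n=266$ and $M=1128$ or $19900$, we let $n$ and $M$ grow together.

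The closest results hold one of the two quantities fixed. In fixed dimension, Miller and Harrison (2014) show that the number of clusters of a DP mixture is inconsistent for the number of components, and Ascolani et al. (2023) give cases where a prior on the concentration parameter repairs this. For well-specified finite location mixtures and large enough concentration, Ascolani (2026) proves that there are order $\log n$ clusters, and he shows that the superfluous ones hold a vanishing share of the data. Cai et al. (2021) prove that the number of components of a misspecified finite mixture diverges, without a rate. For fixed $n$ and diverging dimension, Chandra et al. (2023) give conditions under which the posterior selects one cluster or $n$ clusters, and verify them for Gaussian kernels. We know of no result that locates the transitions between such behaviors in a joint limit.

### 1.1 Our contribution

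i) For a homogeneous block model we find the sharp threshold between $n$ clusters and one cluster. This transition occurs even when the data follow a single CER distribution.

ii) When the noise varies across pairs of nodes, we give matching bounds of order $n/M$ on the number of nontrivial clusters. The posterior is therefore correct only in the window $N^2/\log N\lesssim n\lesssim N^2$.

iii) For any population satisfying an entropy condition, with no assumption of independent edges, a positive fraction of the sample lies in clusters of size $O(M)$.

iv) For block models we find the exact exponential sample size at which linear growth ends and consistency takes effect.

Section 2 sets up the model, Section 3 states the theorems, and Section 4 discusses them. All proofs are in the Supplementary Material below.

## 2 Modeling framework

### 2.1 Preliminaries

We identify a graph $G$ with its edge set and with a vector $(G[e])_e\in\{0,1\}^M$. The Hamming distance is $d_H$, the total variation distance is $d_{TV}$, and Shannon entropy is $H$. The entropy and Kullback–Leibler divergence of Bernoulli laws are $h(\cdot)$ and $\mathrm{kl}(\cdot,\cdot)$. Logarithms are natural. The CER kernel with mode $C$ and scale $\alpha\le1/2$ is
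$$\psi(G;C,\alpha)=\alpha^{d_H(G,C)}(1-\alpha)^{M-d_H(G,C)}.$$

**Definition 2.1** (Barile et al., 2024). The DP mixture of CER kernels is $\tilde f=\int\psi(\cdot;C,\alpha)\,d\tilde P$, with $\tilde P\sim\mathrm{DP}(c,P_0)$. Under $P_0$, the scale has the $\mathrm{Beta}(a,b)$ law truncated to $(0,1/2)$, with density $\varpi$, and $C\mid\alpha\sim\psi(\cdot;G_0,\alpha)$.

The hyperparameters $a,b,c>0$ are fixed. The default $G_0$ is the sample Fréchet mean, whose edges are those present in at least half of the data.

Given $G_1,\dots,G_n$, the posterior $\Pi_n$ gives a partition $\rho$ of $[n]=\{1,\dots,n\}$ probability proportional to $W(\rho)=\prod_{S\in\rho}W(S)$, where
$$W(S)=c\,(|S|-1)!\,L(S),\qquad L(S)=\int\prod_{l\in S}\psi(G_l;C,\alpha)\,dP_0 .$$
The number of blocks of $\rho$ is $K_n$.

The data are independent draws from a distribution $p_*$. Let $C_*$ be its Fréchet mean, so that $p_e=\mathbb P(G_1[e]\ne C_*[e])\le1/2$ for every pair $e$. Limits are taken as $N\to\infty$, with $n=n(N)$. A statement holds *in the posterior limit* if its posterior probability tends to one in probability.

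### 2.2 Homogeneous populations

**Definition 2.2.** We call $p_*$ a *block population* if its edges are independent, the $p_e$ take fixed values $0<p_1<\dots<p_B<1/2$, and the proportion $\nu_j$ of pairs with $p_e=p_j$ has a positive limit for each $j$.

This covers stochastic block models with fixed node labels, communities of linear size, and connection probabilities other than $0$, $1/2$ and $1$. The case $B=1$ is a single CER distribution. The case $B=2$ includes one dense network observed with unequal false positive and false negative rates.

Put $\bar p=\sum_j\nu_jp_j$ and $\beta=-\log(1-\bar p)$. With $x=\alpha/(1-\alpha)$ and $Z\sim\sum_j\nu_j\mathrm{Bin}(m,p_j)$, define, at the limiting proportions,
$$\Delta_m=\sup_{0<\alpha\le1/2}\Big\{\log(1-\alpha)-m\,\mathrm{kl}(\bar p,\alpha)+\mathbb E\log\big(1+x^{m+1-2Z}\big)\Big\},\qquad \Delta=\sup_{m\ge2}\Delta_m. \tag{1}$$
The number $\Delta_m$ is the gain in log marginal likelihood, per pair of nodes, from joining $m$ singletons.

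**Proposition 2.1.** *We have $\Delta<0$ if $B=1$. For any block population, $\Delta<0$ after all $p_j$ are multiplied by a small enough constant. If $B\ge2$ and $p_B$ is close enough to $1/2$, the other parameters being fixed, then $\Delta>0$.*

## 3 The posterior number of clusters

### 3.1 Three regimes

**Theorem 3.1.** *Let $p_*$ be a block population, let $G_0$ be the default, and suppose that $n/\log N\to\infty$ and $\log n\le\sqrt M$. If $\Delta<0$, then for every $\varepsilon\in(0,1)$ there are $\gamma,A>0$ such that the following hold in the posterior limit.*

*(i) If $n\log(n\sqrt M)\le(1-\varepsilon)\beta M$, then $K_n=n$.*

*(ii) If $n\log(n\sqrt M)\ge(1+\varepsilon)\beta M$ and $n\le\gamma M$, then $K_n=1$.*

*(iii) If $n\ge\gamma M$ and $B\ge2$, the number of clusters with at least two members lies between $n/(AM)$ and $An/M$. There are at most $\min\{An/\log n,\ M(M+1)\}$ singletons. In particular, $K_n\asymp n/M$ when $n\ge M^3$.*

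*If instead $\Delta>0$, there is $A$ such that $K_n\ge n/A$ in the posterior limit.*

The threshold between (i) and (ii) is $n\sim\beta N^2/(6\log N)$.

**Remark 1.** The mechanism is as follows. A large cluster determines its mode, and the base measure charges about $\beta M$ for that mode even when it equals $G_0$. A singleton avoids the charge, because summing over its mode gives another CER distribution centered at $G_0$. It pays only $\log(n\sqrt M)$. This comparison gives (i) and (ii). When $B\ge2$, using $K$ modes raises the log likelihood by order $n\log K$ at a cost of order $KM$, which gives (iii).

At $n=266$ and $N=200$, the inequality $n\log(n\sqrt M)<\beta M$ holds once $\bar p$ exceeds about $0.13$. This is only a leading-order calculation, but it places regime (i) at dimensions met in practice.

### 3.2 Arbitrary populations

A lower bound of order $n/M$ holds without block structure or independent edges, and over a much longer range of $n$.

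**Theorem 3.2.** *For $\varepsilon,\nu\in(0,1)$ there is $A=A(\varepsilon,\nu,a,b,c)$ with the following property. Let $N$ and $p_*$ be arbitrary, and let $G_0$ be any function of the data. Suppose that at least $\nu M$ pairs satisfy $p_e\le p_-$, where $0\le p_-\le1/2$, and that*
$$\log n\le H(p_*)-Mh(p_-)-\varepsilon M. \tag{2}$$
*Then, with expected posterior probability at least $1-A/M$, at least $n/A$ networks belong to clusters of size at most $AM$. On this event $K_n\ge n/(A^2M)$.*

For instance, if a fixed fraction of the pairs are never connected, then $p_-=0$ and linear growth lasts until $n=e^{H(p_*)-\varepsilon M}$.

**Remark 2.** The quantity $H(p_*)-Mh(p_-)$ is the Shannon lower bound on the number of nats needed to describe a network with error rate $p_-$. The proof shows that a large cluster is split unless its residual error is nearly the same on all pairs, hence nearly as low as on the quietest ones. The link between maximum likelihood for mixtures and lossy compression is classical (Rose, 1994; Banerjee et al., 2004). Here it controls the posterior partition at finite $n$.

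### 3.3 The onset of consistency

For block populations the exponent in (2) cannot be improved. Define, at the limiting proportions,
$$R_*=\sum_j\nu_jh(p_j)-h(p_1).$$

**Theorem 3.3.** *Let $p_*$ be a block population with $B\ge2$, let $G_0$ be the default, and suppose that $n/\log N\to\infty$ and $M^{-1}\log n\to R\in[0,\infty)$. There are $A,\delta>0$ such that, for every $\tau>0$, the following hold in the posterior limit.*

*(i) If $R<R_*$, then $K_n\ge n/(AM)$ and $d_{TV}(\tilde f,p_*)>1-\tau$.*

*(ii) If $R>R_*$, then $K_n\le n^{1-\delta}$ and $d_{TV}(\tilde f,p_*)<\tau$.*

With edge probabilities $0.05$ and $0.2$ in equal proportions, $R_*\approx0.151$. For $N=48$ this gives $e^{R_*M}\approx10^{74}$.

## 4 Discussion

The two failures have different sources. Regime (i) comes from tying the prior spread of the mode to the scale of the kernel, with $G_0$ at the center of the population. This suggests giving the base measure its own scale.

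Regime (iii) comes from the kernel. The proof of Theorem 3.2 uses $P_0$ only through the bound $P_0(\{C\}\times I)\ge e^{-AM}|I|$, for intervals $I$ bounded away from zero. It therefore also applies when the modes are uniform a priori. Running the model on subgraphs, as in the consensus method of Barile et al., lowers $M$ and so moves the analysis away from regime (i) and toward regime (iii).

Our results concern the exact posterior, which a finite Gibbs run need not reach. The passage from (ii) to (iii) is located only up to a constant, and the upper bound in (iii) is proved only for $\log n\le\sqrt M$. Theorem 3.1 does not cover $\Delta=0$, or $B=1$ with $n>\gamma M$.

---

# Supplementary Material

Section S1 proves a lower bound used throughout. Sections S2 to S4 prove the three theorems, and Section S5 proves Proposition 2.1.

The letter $A$ denotes a constant that may change from line to line and never depends on $N$, $n$ or the data. "With high probability" (w.h.p.) refers to the law of the data.

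## S1 A lower bound for partition weights

**Lemma S1.** *Let $\eta>0$, and let $f=\sum_{k=1}^Kw_k\psi(\cdot;C_k,\alpha_k)$ be a mixture with $K\le n$ and all $\alpha_k\in[\eta,1/2]$. For any data, any $G_0$ and any nonempty $S\subseteq[n]$, the partitions of $S$ into at most $K$ blocks have total weight at least*
$$|S|!\;e^{-AK(M+\log n)}\prod_{l\in S}f(G_l),\qquad A=A(\eta,a,b,c).$$

*Proof.* For nonempty $T\subseteq S$, restrict the integral $L(T)$ to $C=C_k$ and $\alpha\in[(1-\frac1{2nM})\alpha_k,\alpha_k]$. This set has prior mass at least $(\eta/2)^M/(AnM)$, and on it the likelihood is at least half its value at $\alpha_k$. Hence
$$W(T)\ge |T|!\,e^{-A(M+\log n)}\prod_{l\in T}\psi(G_l;C_k,\alpha_k).$$
Now expand $\prod_{l\in S}f(G_l)$ over labelings of $S$ by $1,\dots,K$. A labeling with counts $n_k$ has $\prod_k w_k^{n_k}\le\prod_k n_k!/|S|!$, and each partition arises from at most $K^K\le n^K$ labelings. ∎

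## S2 Proof of Theorem 3.1

Since $n/\log N\to\infty$, Hoeffding's inequality gives $G_0=C_*$ w.h.p. Flipping a coordinate in all graphs leaves the model unchanged. We may therefore take $G_0=C_*=\emptyset$, so that edge $e$ is present with probability $p_e$. Put
$$\mu=1-2p_B,\qquad\theta=\log\frac{1-\bar p}{\bar p},\qquad\theta_B=\log\frac{1-p_B}{p_B},\qquad\sigma=\frac\theta{\theta_B},\qquad\lambda=\log(n\sqrt M).$$
If $B=1$ then $\sigma=1$. Otherwise $\sigma$ has a limit larger than one.

Let $q=\psi(\cdot;\emptyset,\bar p)$ and $Y(G,C)=\sum_{e\in C}(2G[e]-1)$. Then
$$\psi(G;C,\bar p)=q(G)\,e^{\theta Y(G,C)},\qquad\mathbb E\,e^{\theta_BY(G_1,C)}\le1. \tag{S1}$$
Define also
$$\ell(S)=\log\frac{L(S)}{\prod_{l\in S}q(G_l)},\qquad T_S(C)=\sum_{l\in S}Y(G_l,C),\qquad\xi_l=\frac{|G_l|-M\bar p}{\sqrt M},\qquad V_S=\sum_{l\in S}\xi_l^2,$$
and $\Phi_l=M\,\mathrm{kl}(|G_l|/M,\bar p)$. We have $0\le\Phi_l\le A\xi_l^2$, and $V_{[n]}\le n$ w.h.p. by Chebyshev's inequality.

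For $|S|=m$, let $U=(m+1)M$, $Z_e=\sum_{l\in S}G_l[e]$ and $D=\sum_eZ_e$. Summing over the mode one pair at a time, as in Barile et al. (2024), gives
$$L(S)=\int_0^{1/2}\alpha^D(1-\alpha)^{U-D}\prod_e\big(1+x^{m+1-2Z_e}\big)\,\varpi(\alpha)\,d\alpha. \tag{S2}$$

### S2.1 The weight of one cluster

**Lemma S2.** *For every $\eta>0$ there are an integer $m_0\ge2$ and a nonrandom set $\mathscr C$ of at most $e^{\eta M}$ graphs such that w.h.p., uniformly in $S\subseteq[n]$:*

*(a) $\ell(\{l\})=-\frac12\log M+\Phi_l+O(1)$;*

*(b) $\ell(S)=M(\Delta_{|S|}+o(1))$ if $2\le|S|<m_0$;*

*(c) if $|S|\ge m_0$, then $T_S^*=\max_{C\in\mathscr C}T_S(C)$ is at most $A(|S|\sqrt M+M)$, and*
$$\ell(S)\le-(\beta-\eta)M+\theta T^*_S+A(|S|+V_S).$$

*Proof.* (a) The quantity $L(\{l\})$ is the prior mean of $u^{|G_l|}(1-u)^{M-|G_l|}$, where $u=2\alpha(1-\alpha)$ has a positive continuous density on $(0,1/2)$. By Hoeffding's inequality, $\max_l\big||G_l|/M-\bar p\big|\to0$ in probability. Laplace's method gives the claim.

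(b) Fix $m$. There are $e^{o(M)}$ sets of size $m$. By Hoeffding's inequality, the empirical law of $(Z_e)_e$ converges to the law of $Z$ in (1), uniformly over these sets.

Apart from $\varpi$, the integrand in (S2) is $\prod_eQ_\alpha(Z_e)$, where
$$Q_\alpha(z)=\alpha^z(1-\alpha)^{m+1-z}+\alpha^{m+1-z}(1-\alpha)^z\le1.$$
Since $Q_\alpha(1)\le2\alpha$ and a positive fraction of the $Z_e$ equal one, a small neighborhood of $\alpha=0$ is negligible. Elsewhere $M^{-1}\sum_e\log Q_\alpha(Z_e)$ converges uniformly in $\alpha$. Thus $M^{-1}\log L(S)\to\sup_\alpha\mathbb E\log Q_\alpha(Z)=\Delta_m-mh(\bar p)$. Finally, $M^{-1}\sum_{l\in S}\log q(G_l)\to-mh(\bar p)$.

(c) Take $\zeta\in(0,1/2)$ with $h(\zeta)\le\eta/3$, and let $\mathscr C=\{C:|C|\le\zeta M\}$. For $|S|=m$ and $C\notin\mathscr C$, Hoeffding's inequality gives
$$\mathbb P\{T_S(C)\ge-\mu\zeta mM/2\}\le e^{-\mu^2\zeta mM/8}.$$
For every $C$, (S1) gives
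$$\mathbb P\{\theta_BT_S(C)\ge m\log(2n)+M\}\le(2n)^{-m}e^{-M}.$$
Sum these bounds over the at most $n^m2^M$ pairs $(S,C)$ and over $m\ge m_0$, with $m_0$ large. We obtain, w.h.p., that $0\le T^*_S\le A(m\sqrt M+M)$ and that $T_S(C)\le-M/\theta$ for all $C\notin\mathscr C$.

The contribution of the mode $C$ to $L(S)$ is the prior mean of $\alpha^{d}(1-\alpha)^{U-d}$, with $d=D-T_S(C)+|C|$. This expression decreases in $d$. For $0\le d\le U$ and every $\alpha$, it is at most
$$\bar p^{\,d}(1-\bar p)^{U-d}\exp\{A(d-U\bar p)^2/U\}.$$
Replace $d$ by the smaller number $D-y\ge0$, where $y=T_S^*$ for $C\in\mathscr C$ and $y=-M/\theta$ otherwise. Since $D-y-U\bar p=\sqrt M\sum_{l\in S}\xi_l-y-M\bar p$, the contribution of $C$ to $e^{\ell(S)}$ is at most
$$\exp\{-\beta M+\theta y+A(V_S+m+M/m)\},$$
with $A$ independent of $m_0$. The sum of $e^{\theta y}$ over all modes is at most $e^{\eta M/3+\theta T_S^*}+1$. It remains to take $m_0\ge3A/\eta$. ∎

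### S2.2 The gain from $K$ modes

Let $g=0$ if $B=1$, and otherwise let
$$g(K)=(\sigma-1)\log K-\frac\sigma2\log\log(eK).$$
Then $g(1)=0$ and, for $K'\ge K\ge1$,
$$\tfrac12(\sigma-1)\log(K'/K)-A\le g(K')-g(K)\le(\sigma-1)\log(K'/K). \tag{S3}$$
The next lemma shows that $g(K)$ is, up to a bounded error, the largest gain in log likelihood per network that $K$ modes can achieve. Its form is familiar from the frozen phase of the random energy model (Derrida, 1981).

**Lemma S3.** *Write $F(G)=\sum_{k=1}^Kw_ke^{\theta Y(G,C_k)}$ and $t=1/(2\sigma)$.*

*(a) For all modes and all nonnegative weights with $\sum_kw_k\le1$, we have $\mathbb EF(G_1)^t\le Ae^{tg(K)}$.*

*(b) If $B\ge2$ and $\log K\le\sqrt M$, there are modes such that, with $w_k=1/K$, we have $\mathbb E\{g(K)-\log F(G_1)\}_+^2\le A$.*

*Proof.* (a) For $B=1$ use (S1) and Jensen's inequality. Let $B\ge2$. We claim that, for $Y=Y(G_1,C)$ and $y\ge0$,
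$$\mathbb E\min\{1,e^{\theta(Y-y)}\}\le A(1+y)^{-1/2}e^{-\theta_By}. \tag{S4}$$
By stochastic monotonicity we may assume $p_e=p_B$ on $C$. For $1\le i\le|C|$,
$$\mathbb P(Y=i)=e^{-\theta_Bi}\,\mathbb P(Y=-i)\le Ae^{-\theta_Bi}|C|^{-1/2}\le Ae^{-\theta_Bi}i^{-1/2}.$$
The values $Y\le0$ contribute at most $e^{-\theta y}$. Summing over $i$ and using $\theta>\theta_B$ proves (S4).

For $z\ge1$ it follows that
$$\mathbb P(F\ge z)\le\sum_k\mathbb E\min\{1,w_ke^{\theta Y(G_1,C_k)}/z\}\le A(1+\log z)^{-1/2}z^{-1/\sigma}K^{1-1/\sigma}.$$
Take $\log z=g(K)+u$. For $u$ above a constant, (S3) gives $\log z\ge\frac12(\sigma-1)\log K$, and the bound is at most $Ae^{-u/\sigma}$. Integrating proves (a).

(b) For $K=1$ take $C_1=\emptyset$. For $K\ge2$ put
$$y=\frac{\log K-\frac12\log\log(eK)}{\theta_B}>0,\qquad s=\lceil y/\mu\rceil\le A\log K,$$
so that $\theta y=g(K)+\log K$. Let $C_1=\emptyset$, and let $C_2,\dots,C_K$ be independent uniform $s$-subsets of $E_B=\{e:p_e=p_B\}$. With $Y^*=\max_kY(G_1,C_k)\ge0$, we have $g(K)-\log F\le\theta(y-Y^*)$. It suffices to bound $\mathbb E(y-Y^*)_+^2$, averaging over the modes as well.

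Let $\pi_i$ be the $\mathrm{Bin}(s,p_B)$ probabilities and $i_0=\lceil(1-p_B)s\rceil$. Then $y\le2i_0-s\le y+3$. Since $s-i_0$ is within one of the binomial mean,
$$\pi_{i_0}=e^{-\theta_B(2i_0-s)}\pi_{s-i_0}\ge\frac{e^{-\theta_By}}{A\sqrt s}\ge\frac1{AK}.$$
Moreover $\pi_{i-1}\ge e^{\theta_B}\pi_i$ whenever $2i>s$.

Let $\hat p$ be the density of $G_1$ on $E_B$, and $X=s|\hat p-p_B|$. Since $s^2\le AM$, we have $\mathbb EX^2\le A$. On the event $|\hat p-p_B|\le p_B/4$,
$$\mathbb P(|G_1\cap C_2|=i\mid G_1)\ge\binom si\Big(\hat p-\frac s{|E_B|}\Big)^i\Big(1-\hat p-\frac s{|E_B|}\Big)^{s-i}\ge\pi_ie^{-A(1+X)}.$$
For $0\le u\le y$, take $i=i_0-\lfloor u/2\rfloor$ and use the independence of the modes:
$$\mathbb P(y-Y^*>u\mid G_1)\le\exp\big\{-e^{\theta_Bu/2-A(1+X)}\big\}.$$
So the conditional second moment is at most $A(1+X^2)$ on this event. The complementary event has probability at most $A/M$, and there $(y-Y^*)_+^2\le y^2\le AM$. ∎

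### S2.3 Summing over partitions

Call a block *small* if $2\le|S|<m_0$ and *large* if $|S|\ge m_0$. Let $\mathcal Z(k_1,k_2,k_3)$ be the sum of $W(\rho)/\{n!\prod_lq(G_l)\}$ over partitions with $k_1$ singletons, $k_2$ small blocks and $k_3$ large blocks. Let $\mathcal Z$ be the sum over all partitions. The posterior probability of a triple is $\mathcal Z(k_1,k_2,k_3)/\mathcal Z$, and there are at most $(n+1)^3$ triples.

**Lemma S4.** *Suppose $\delta=-\Delta/3>0$. For every $\eta>0$ one can choose $m_0$ so that w.h.p., for all triples,*
$$\log\mathcal Z(k_1,k_2,k_3)\le An+n\,g(k_3\vee1)-k_1\lambda-\delta Mk_2-(\beta-\eta)Mk_3 .$$

*Proof.* Apply Lemma S2 with $\eta'=\eta/(2+4\sigma)$, together with $V_{[n]}\le n$ and
$$\frac1{n!}\prod_{S\in\rho}c(|S|-1)!\le e^{An}\prod_{S\in\rho}(|S|/n)^{|S|}.$$
There are at most $3^n$ ways to decide which networks lie in blocks of each kind. Up to a factor $e^{An}$, the singletons contribute $e^{-k_1\lambda}$. The small blocks can be formed in at most $n^{m_0k_2}\le e^{\delta Mk_2}$ ways, and each contributes at most $e^{-2\delta M}$.

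Let $I$ be the union of the large blocks, and bound $e^{\theta T_S^*}$ by $\sum_{C\in\mathscr C}e^{\theta T_S(C)}$. Fix the sizes $n_k$ and the modes $C_k\in\mathscr C$ of these blocks $S_1,\dots,S_{k_3}$. Summing $\prod_k(n_k/n)^{n_k}e^{\theta T_{S_k}(C_k)}$ over the allocations of $I$ gives at most $\prod_{l\in I}F(G_l)$, where $F$ has weights $n_k/n$.

There are at most $4^ne^{\eta'Mk_3}$ choices of $I$, sizes and modes. For each, Lemma S3(a) and Markov's inequality give
$$\mathbb P\Big\{\sum_{l\in I}\log F(G_l)\ge|I|g(k_3)+u\Big\}\le A^ne^{-tu}.$$
Take $u=A'n+4\sigma\eta'Mk_3$, with $A'$ large. The union bound over all choices and all $k_3\ge1$ is at most $\sum_{k_3\ge1}e^{-\eta'Mk_3}\to0$. As $g$ is bounded below, the large blocks contribute at most
$$\exp\{An+ng(k_3)-(\beta-(2+4\sigma)\eta')Mk_3\}.\qquad∎$$

### S2.4 Completion of the proof

In Parts 1 to 3 we assume $\Delta<0$.

**Part 1: regime (i), and a reduction of regime (ii).** Fix $\eta>0$ below the limit of $\min\{\varepsilon\beta,\delta,\mu\beta\}/16$, and suppose $n\le\gamma M$ with $\gamma<1$ small. This is automatic in regime (i), for large $N$.

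The partition into singletons gives $\log\mathcal Z\ge-n\lambda-An$. For the one-block partition, restrict $L([n])$ to $C=\emptyset$ and $\alpha\in[(1-\frac1{2nM})\bar p,\bar p]$. This gives $\log\mathcal Z\ge-\beta M-A\log M$. Hence
$$\log\mathcal Z\ge-\min\{n\lambda,\beta M\}-\eta M.$$

For small $\gamma$ we have $An+ng(k_3\vee1)\le\eta M(k_3\vee1)$. When $k_3=0$ we also have $k_1\ge n-m_0k_2$. Lemma S4 therefore yields
$$\log\mathcal Z(k_1,k_2,k_3)\le\begin{cases}\eta M-n\lambda-\delta Mk_2/2,&k_3=0,\\-k_1\lambda-\delta Mk_2-(\beta-2\eta)Mk_3,&k_3\ge1.\end{cases}$$

In regime (i), every triple except $(n,0,0)$ has posterior probability at most $e^{-\eta M}$. This proves (i).

In regime (ii), the same bound holds unless $k_3=1$, $k_2=0$ and $k_1\lambda\le4\eta M$. The last inequality implies $k_1\le4\eta n/\beta\le\mu n/4$.

**Part 2: no singletons in regime (ii).** Consider the partition with singleton set $J$, where $|J|\le\mu n/4$, and one other block $S=[n]\setminus J$. In this regime $M/(A\log M)\le n\le M$. So w.h.p. $\max_l|\xi_l|\le\sqrt{\log M}$, and every edge occurs in at most $(p_B+\mu/8)n$ networks.

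All exponents $m+1-2Z_e$ in (S2) are then at least $\mu n/2$. For $\alpha\le(\bar p+1/2)/2$, the product over $e$ lies in $[1,2]$. For larger $\alpha$ it is at most $2^M$, while $\alpha^D(1-\alpha)^{U-D}$ is at most $e^{-U/A}$ times its maximum. Laplace's method gives, uniformly in $J$,
$$\ell(S)=-\beta M-\tfrac12\log(nM)+\phi(U,v)+O(1),$$
where $\phi(U,v)=U\,\mathrm{kl}(\bar p+v/U,\bar p)$ and $v=\sqrt M\sum_{l\in S}\xi_l-M\bar p$.

Because $V_{[n]}\le n$, we have $|v|/U\le A/\sqrt M$ for both $S$ and $[n]$, and hence on the segment joining their values of $(U,v)$. On that segment $|\partial_v\phi|\le A/\sqrt M$ and $|\partial_U\phi|\le A/M$. For $J\neq\emptyset$ it follows that
$$\ell(S)\le\ell([n])+A|J|\sqrt{\log M}.$$
Also $(|S|-1)!/(n-1)!\le(2/n)^{|J|}$. By Lemma S2(a), the total weight of these partitions with $J\ne\emptyset$, divided by $W([n])$, is at most
$$\exp\Big\{M^{-1/2}e^{A\sqrt{\log M}}\,\frac1n\sum_le^{\Phi_l}\Big\}-1. \tag{S5}$$
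The relative entropy form of Hoeffding's inequality (Hoeffding, 1963, Theorem 1) gives $\mathbb P(\Phi_l\ge u)\le2e^{-u}$. On our event $\Phi_l\le A\log M$, so the expectation of $e^{\Phi_l}$ on that event is $O(\log M)$. Thus (S5) tends to zero in probability, which proves (ii).

**Part 3: regime (iii).** Let $K=\lceil n/M\rceil$, so that $n\le KM\le An$. Take the modes of Lemma S3(b), and apply Lemma S1 to the mixture $f=qF$. Chebyshev's inequality gives $\log\mathcal Z\ge ng(K)-An$ w.h.p.

Discard the triples of posterior probability less than $e^{-n}$. By Lemma S4, the others satisfy
$$\frac{k_1\lambda}n+\frac{k_2+k_3}{AK}\le A+g(k_3\vee1)-g(K).$$
By (S3), the right side is at most $A+\sigma\log_+(k_3/K)$. This forces $k_3\le AK$, and then $k_2\le AK$ and $k_1\le An/\log n$. In particular $k_1+m_0k_2=o(n)$, so $k_3\ge1$. As the left side is nonnegative, the lower bound in (S3) gives $k_3\ge K/A$.

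Suppose a partition has more than $M(M+1)$ singletons. Then $M$ of them have the same number $j$ of edges, and w.h.p. $j/M$ is close to $\bar p$. Each has $L(\{l\})\le\psi(G_l;\emptyset,j/M)$, by the proof of Lemma S2(a). By Lemma S1 with one component, merging them multiplies the weight by at least $M!\,e^{-AM}$. A given partition results from at most $n$ such mergers. These partitions therefore have posterior probability at most $ne^{AM}/M!\to0$, which completes (iii).

**Part 4: the case $\Delta>0$.** Choose $m$ with $\Delta_m>0$, and take $m_0>m$ in Lemma S2. A partition into $\lfloor n/m\rfloor$ blocks of size $m$ and some singletons gives $\log\mathcal Z\ge nM\Delta_m/(2m)$.

Lemma S2 also gives $\ell(S)\le A(M+|S|\sqrt M+V_S)$ for every $S$. Moreover $\sum_\rho\prod_{S\in\rho}c(|S|-1)!\le n!\,e^{An}$. The partitions with at most $k$ blocks thus contribute at most $\exp\{AMk+An\sqrt M\}$ to $\mathcal Z$. This is negligible when $k/n$ is a small enough constant. ∎

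## S3 Proof of Theorem 3.2

Condition (2) implies $\log n\le M$ and $h(p_-)\le\log2-\varepsilon$. Choose $\eta=\eta(\varepsilon,\nu)>0$ so that $p'=p_-+3\eta/\nu$ satisfies $p'\le1/2$ and $h(p')\le h(p_-)+\varepsilon/4$. Let $\Lambda\ge8/\varepsilon$ be a large constant. The claim is trivial if $n\le\Lambda M$, so assume $n>\Lambda M$ and put $k=\lfloor n/(\Lambda M)\rfloor\ge1$.

For a block $S$, let $C_S$ be a majority graph of its members. Let $r_{S,e}\le1/2$ be the fraction of members that disagree with $C_S$ at $e$, and let $\bar r_S$ be the average over $e$. Call $S$ *unstable* if
$$|S|>\Lambda M,\qquad\bar r_S\ge\eta,\qquad\max_er_{S,e}\ge\bar r_S+\eta.$$
We first show that unstable blocks hold few networks, by comparing partitions with their refinements, a device used by Miller and Harrison (2014). We then show that the other blocks of size above $\Lambda M$ cannot cover most of the sample.

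**Part 1.** Maximizing the likelihood over the mode and the scale gives $L(S)\le e^{-|S|Mh(\bar r_S)}$.

Let $S$ be unstable, with the maximum attained at $e$. Put $\alpha=\bar r_S$, $r=r_{S,e}$ and $w=(r-\alpha)/(1-2\alpha)$, and let $C'$ be $C_S$ with the pair $e$ flipped. The mixture
$$f=(1-w)\psi(\cdot;C_S,\alpha)+w\psi(\cdot;C',\alpha)$$
is a product law. It disagrees with $C_S$ with probability $r$ at $e$ and with probability $\alpha$ elsewhere. By Pinsker's inequality,
$$\prod_{l\in S}f(G_l)=e^{-|S|Mh(\alpha)+|S|\mathrm{kl}(r,\alpha)}\ge L(S)\,e^{2\eta^2|S|}.$$
By Lemma S1, the partitions of $S$ into at most two blocks have total weight at least $W(S)e^{2\eta^2|S|-A_1M}$, where $A_1$ does not depend on $\Lambda$.

Let $\mathcal U$ be the set of partitions whose unstable blocks contain at least $\eta n$ networks. Each $\rho\in\mathcal U$ has at most $k$ unstable blocks. Dividing each of them into at most two parts, in all possible ways, yields partitions of total weight at least $W(\rho)e^{2\eta^3n-A_1Mk}$.

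A given partition arises in this way from at most $n^{2k}\le e^{2Mk}$ partitions $\rho$, since $\rho$ is recovered by merging at most $k$ pairs of blocks. For large $\Lambda$, and for all data and all $G_0$,
$$\Pi_n(\mathcal U)\le\exp\{-2\eta^3n+(A_1+2)n/\Lambda\}\le e^{-\eta^3n}.$$

**Part 2.** Suppose that some $\rho\notin\mathcal U$ places fewer than $\eta n$ networks in blocks of size at most $\Lambda M$. Merge those blocks into one, obtaining a partition $\rho'$ with at most $2k$ blocks.

Let $r_S^0$ be the average of $r_{S,e}$ over $E_0=\{e:p_e\le p_-\}$. A block of size above $\Lambda M$ that is not unstable satisfies
$$\bar r_S\le r_S^0+\eta/\nu.$$
This is clear if $\bar r_S<\eta$. Otherwise the numbers $\bar r_S+\eta-r_{S,e}$ are positive and sum to $\eta M$, so their average over $E_0$ is at most $\eta/\nu$.

The remaining blocks contain fewer than $2\eta n$ networks and have $\bar r_S\le1/2$. Furthermore $|S|r_{S,e}$ is at most the number of members of $S$ that disagree with $C_*$ at $e$. Therefore
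$$\frac1n\sum_{S\in\rho'}|S|\bar r_S\le\frac1{n|E_0|}\sum_{l=1}^n\sum_{e\in E_0}\mathbf 1\{G_l[e]\ne C_*[e]\}+\frac{2\eta}\nu .$$
By Hoeffding's inequality, the right side is at most $p'$ outside an event of probability $e^{-2\eta^2n}$.

The sample then belongs to the nonrandom set $\mathcal D$ of sequences that lie within total Hamming distance $p'nM$ of a sequence with at most $2k$ distinct graphs. By (2),
$$|\mathcal D|\le n^n\,2^{2kM}e^{nMh(p')}\le\exp\{n(H(p_*)-\varepsilon M/2)\}.$$

**Part 3.** Since $\mathbb P\{-\log p_*(G_1)>M\log2+u\}\le e^{-u}$, the variance of $\log p_*(G_1)$ is at most $AM^2$. By Chebyshev's inequality,
$$\mathbb P(\mathcal D)\le|\mathcal D|e^{-n(H(p_*)-\varepsilon M/4)}+\mathbb P\Big\{-\frac1n\sum_l\log p_*(G_l)<H(p_*)-\frac{\varepsilon M}4\Big\}\le\frac An.$$
So, with probability at least $1-A/n$, every partition outside $\mathcal U$ has at least $\eta n$ networks in blocks of size at most $\Lambda M$. Together with Part 1 and $n>M$, this proves the theorem. ∎

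## S4 Proof of Theorem 3.3

As in Section S2, take $G_0=C_*=\emptyset$.

**Part 1: $R<R_*$.** Theorem 3.2, with $p_-=p_1$, gives the bound on $K_n$.

Given the parameters $(C_l,\alpha_l)$ of the $n$ observations, the posterior mass of $\tilde P$ outside them is $\mathrm{Beta}(c,n)$, which tends to zero. Fix a small $\eta>0$. Let $E$ consist of the graphs within distance $(p_1+3\eta)M$ of some $C_l$, together with the graphs whose density on $\{e:p_e=p_1\}$ exceeds $p_1+\eta$.

If $\alpha_l\le p_1+2\eta$, the kernel $\psi(\cdot;C_l,\alpha_l)$ concentrates on the first part of $E$. Otherwise all its edge probabilities exceed $p_1+2\eta$, and it concentrates on the second part. Both statements are uniform in $l$, so $\tilde f(E)\to1$.

The second part of $E$ has vanishing $p_*$-probability. For small $\eta$, the first part contains at most $ne^{Mh(p_1+3\eta)}\le e^{H(p_*)-\eta M}$ graphs. Since $\log p_*(G_1)$ has variance $O(M)$, all sets of that size have uniformly vanishing $p_*$-probability. This proves (i).

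**Part 2: $R>R_*$.** We use the soft covering lemma (Wyner, 1975), in the following form (Cuff, 2013, Section VII). Suppose $C$ is random, $G\mid C\sim\psi(\cdot;C,p_1)$, and $G$ has marginal law $p_*$. If $C_1,\dots,C_K$ are independent copies of $C$, then for every $u$,
$$\mathbb E\,d_{TV}\Big(\frac1K\sum_k\psi(\cdot;C_k,p_1),\,p_*\Big)\le\mathbb P\Big\{\log\frac{\psi(G;C,p_1)}{p_*(G)}>u\Big\}+\frac12\sqrt{e^u/K}.$$

Let the $C[e]$ be independent Bernoulli variables with means $(p_e-p_1)/(1-2p_1)$. The log ratio is then a sum of $M$ independent bounded terms, with mean $(R_*+o(1))M$. With $3\varepsilon=R-R_*$, take $u=(R_*+\varepsilon)M$ and $K=\lceil e^{(R_*+2\varepsilon)M}\rceil$. Both terms in the bound are exponentially small in $M$.

For a small $\delta>0$, mix in the uniform kernel ($\alpha=1/2$) with weight $n^{-3\delta}$. We obtain a mixture $f$ with at most $n^{1-3\delta}$ components such that $d_{TV}(f,p_*)\le2n^{-3\delta}$ and $f\ge e^{-AM}$. Consequently
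$$\mathbb E\log_+\frac{p_*(G_1)}{f(G_1)}\le d_{TV}(f,p_*)\Big(1+\log\max\frac{p_*}f\Big)\le AMn^{-3\delta}.$$

The marginal likelihood of the sample is $\sum_\rho W(\rho)/\{c(c+1)\cdots(c+n-1)\}$. Let $\mathcal L$ be its ratio to $\prod_lp_*(G_l)$. Lemma S1 and Markov's inequality give $\mathcal L\ge\exp(-n^{1-2\delta})$ w.h.p. For any event $\mathcal E$, the prior probability of $\mathcal E$ equals $\mathbb E\{\mathcal L\,\Pi_n(\mathcal E)\}$. Events of prior probability at most $\exp(-n^{1-\delta}/2)$ therefore have vanishing posterior probability.

One such event is $\{K_n>n^{1-\delta}\}$, because the prior mean of $e^{K_n}$ is polynomial in $n$. Another is that more than $1/n$ of the mass of $\tilde P$ lies beyond its first $J=\lceil An^{1-\delta}\rceil$ stick-breaking atoms, because that mass has prior mean $\{c/(c+1)\}^J$.

The remaining densities are covered by $e^{AMJ}=e^{o(n)}$ total variation balls of radius $3/n$. We finish with the usual testing argument (Ghosal et al., 2000). For each ball whose center is farther than $\tau/2$ from $p_*$, Hoeffding's inequality gives a test of $p_*$ against the ball with both errors at most $e^{-n\tau^2/32}$. Let $\varphi$ be the maximum of these tests and $\mathcal E$ the union of these balls. Then $\mathbb E\varphi\to0$ and $\mathbb E\{(1-\varphi)\mathcal L\,\Pi_n(\mathcal E)\}\le e^{-n\tau^2/32}$. Thus $\Pi_n(\mathcal E)\to0$ in probability, which proves (ii). ∎

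## S5 Proof of Proposition 2.1

Write $\Gamma_m(\alpha)$ for the expression in braces in (1), and put $I=m+1-2Z$.

**Part 1: $B=1$.** Here $-\Gamma_m(\alpha)$ is the Kullback–Leibler divergence from $\mathrm{Bern}(p_1)^{\otimes m}$ to
$$(1-\alpha)\mathrm{Bern}(\alpha)^{\otimes m}+\alpha\,\mathrm{Bern}(1-\alpha)^{\otimes m}.$$
For $m\ge2$ the latter law has correlated coordinates or is uniform, so the divergence is positive. It tends to infinity as $\alpha\to0$. Hence $\Delta_m<0$ for each $m\ge2$.

For large $m$, use $\mathbb P(I<\mu m/2)\le e^{-m/A}$ and $\log(1/x)\le A\{1+\mathrm{kl}(\bar p,\alpha)\}$. Uniformly in $\alpha$, these give
$$\Gamma_m(\alpha)\le\log(1-\alpha)+\log(1+x^{\mu m/2})-(m-1)\mathrm{kl}(\bar p,\alpha)+o(1).$$
Thus $\limsup_m\Delta_m\le-\beta$, and $\Delta<0$.

**Part 2: sparse populations.** Multiply all $p_j$ by $\tau$ and let $\tau\to0$. Uniformly in $m\ge2$,
$$\mathbb P(I\le1)\le2^mp_B^{m/2}\le A\tau,\qquad m\,\mathbb P(I\le0)\le m2^mp_B^{(m+1)/2}\le A\tau^{3/2}.$$
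Treat the cases $I\ge2$, $I=1$ and $I\le0$ separately, and write $\alpha=u\bar p$. Since $\mathrm{kl}(\bar p,u\bar p)\ge\bar p(u-1-\log u)$, we obtain, uniformly in $m$ and $\alpha$,
$$\Gamma_m(\alpha)\le\log\frac{1+x^2}{1+x}-2\bar p\,(u-1-\log u)+o(\tau)\,(1+u+|\log u|).$$
The first two terms are nonpositive. For $u\in[1/2,2]$ the first is at most $-\bar p/4$. For other $u$ the second is at most $-\tau(1+u+|\log u|)/A$. Hence $\Delta<0$ for small $\tau$.

**Part 3: nearly unbiased edges.** Set $p_B=1/2$. Since $B\ge2$, we still have $\theta>0$, and
$$\Gamma_m(\bar p)\ge-\beta+\nu_B\,\theta\,\mathbb E\{2\,\mathrm{Bin}(m,1/2)-m-1\}_+ .$$
The right side tends to infinity with $m$. Fix $m$ for which it is positive. By continuity, $\Delta_m>0$ for all $p_B$ close enough to $1/2$. ∎
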